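# Entanglement capacity of long-range-fast-decay neural-network states in one dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A long-range-fast-decay (LRFD) restricted Boltzmann machine has infinitely many levels of hidden nodes. Its weights are bounded by a level-decay factor $\lambda(m)$ times a spatial orbital $\mu(r)$. We ask whether the ever weaker levels can together produce more entanglement than any fixed number of levels. For $\mu(r)=(1+r)^{-\alpha}$ with $0\le\alpha\le1$, and for every square-summable $\lambda$, we determine the largest entanglement entropy on a ring of $L$ spins up to constant factors. The result covers all Rényi indices from $1/2$ to $\infty$, all real networks, and complex networks whose hidden nodes stay away from zeros. A volume law is possible exactly when $\alpha\le1/2$. For $1/2<\alpha\le1$, the deep levels raise the order of the entropy exactly when $\sum_m\lambda(m)=\infty$. A power-law level decay can change the entanglement exponent continuously. For power-law $\lambda$ and $1/2<\alpha<1$, translationally symmetric networks attain the maximum.

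## I. Introduction

The restricted Boltzmann machine (RBM) is a standard variational ansatz for quantum spin systems [1], and its entanglement is the usual basis for comparing it with matrix product states (MPSs). Finite-range networks obey an area law, while unrestricted networks can obey a volume law [2–5]. More recent bounds are expressed through the number of nonlinear units [6] or the dimension of a latent space [7].

Pan and Clark [8] introduced the LRFD RBMs, which lie between the finite-range and unrestricted cases. They bounded the error caused by removing deep levels. They also suggested that the two decay factors have separate roles, with $\mu$ influencing the entanglement and $\lambda$ influencing the number of hidden nodes needed. This leads to our question: **how much entanglement does a given pair $(\lambda,\mu)$ allow, and does the answer depend on $\lambda$?**

We concentrate on nonsummable orbitals, for which existing methods give nothing below the trivial bound $O(L)$. Counting hidden nodes fails because infinitely many cross each cut. Bounding the total interaction across the cut, as in the thermal area law [9], fails because this total can be of order $L$ or larger. The sharper thermal area law of Ref. [10] assumes clustering and, in one dimension, $\alpha>1$. The ground-state bounds of Ref. [11] rest on assumptions about a Hamiltonian, which an RBM does not supply.

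The paper proceeds in four steps.

1. In Sec. II B, we give matching upper and lower bounds on the entropy in terms of one length $\ell_*$.
2. In Sec. II C, we evaluate $\ell_*$ and find when the level decay changes the entanglement.
3. In Sec. III, we attain the bound with translationally symmetric RBMs.
4. In Sec. IV, we deduce the MPS complexity of these state manifolds.

The complete proofs of the entropy bounds are in the appendices.

## II. Entanglement of the RBM wave-function ansatz

Consider spins $\sigma_j=\pm1$ on a ring of $L$ sites, with ring distance $|j-c|$. A hidden node $k=(m,c)$ has a level $m\ge1$ and a center site $c$. The amplitudes are

$$
\psi(\sigma)=e^{\sum_ja_j\sigma_j}\prod_k\cosh\theta_k(\sigma),\qquad
\theta_k(\sigma)=b_k+\sum_jW_{j,k}\sigma_j .
$$

For an arc $A$ with complement $B$, we regard $\psi$ as a matrix indexed by the configurations of $A$ and $B$. We write $\|\cdot\|_q$ for Schatten norms. The Rényi entanglement entropies $S_\nu$ are nonincreasing in $\nu$, and

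$$
S_{1/2}=2\ln\frac{\|\psi\|_1}{\|\psi\|_2},\qquad
S_\infty=2\ln\frac{\|\psi\|_2}{\|\psi\|_\infty}.
$$

An upper bound on $S_{1/2}$ and a lower bound on $S_\infty$ therefore apply to all $\nu\ge1/2$, including the von Neumann entropy.

### A. Long-range-fast-decay RBMs

Fix $\mu(r)=(1+r)^{-\alpha}$ and a nonnegative, nonincreasing sequence $\lambda$ with $0<\sum_m\lambda(m)^2<\infty$.

**Condition 1** (*decay*). For every node $k=(m,c)$,

$$
|W_{j,k}|\le\lambda(m)\mu(|j-c|),\qquad |b_k|\le\lambda(m)\mu(0).
$$

This is the LRFD condition of Ref. [8], imposed on every level and with a common bound for real and imaginary parts. As in that work, the parameters may depend on $L$ and the visible biases $a_j$ are unrestricted.

**Condition 2** (*distance from zeros*). There is an $L$-independent constant $T$ such that $|\tanh\theta_k(\sigma)|\le T$ for all $k$ and $\sigma$.

Real parameters satisfy Condition 2 with $T=1$. For complex parameters it cannot be omitted. If $\lambda(1)\ge\pi/2$, Condition 1 allows the factors

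$$
\cosh[i\pi/2+w(\sigma_c+\sigma_{c+L/2})]=i\sinh[w(\sigma_c+\sigma_{c+L/2})]
$$

with arbitrarily small $w>0$. These produce $L/2$ Bell pairs across a half-ring cut, however fast $\mu$ decays.

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $\alpha$, $\lambda$ and $T$. The size $L$ is always taken sufficiently large.

### B. Bounds on the entanglement entropy

Define

$$
M(\ell)=\int_0^\ell\mu(r)\,dr,\qquad
\Phi(t)=\sum_{m\ge1}\lambda(m)\tanh[\lambda(m)t].
$$

The quantity $M(\ell)$ measures the field of $\ell$ aligned spins, and $\Phi$ is the combined response of all levels to that field. The function $\Phi$ is odd, increasing, and concave for $t\ge0$. Let $\ell_*=\ell_*(L)$ be the unique positive solution of

$$
\boxed{\ \ell_*^{3/2}\,\Phi\big(M(\ell_*)\big)=L^{\alpha-1/2}.\ }\tag{1}
$$

**Theorem 3** (*entanglement capacity*).

(a) Let $1/2\le\alpha<2$. Every state satisfying Conditions 1 and 2 has $S_{1/2}\lesssim L/\ell_*$ for every arc.

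(b) Let $1/2\le\alpha\le1$. For every large $L$, some state with real parameters satisfies Condition 1 and has $S_\infty\gtrsim L/\ell_*$ for an arc of $\lfloor L/2\rfloor$ sites.

Part (b) holds however small $\lambda(1)>0$ is. At $\alpha=1/2$ the length $\ell_*$ is constant. Lowering $\alpha$ only weakens Condition 1, so a volume law is attained for all $\alpha\le1/2$.

Part (a) is proved in Appendix A. We divide the configurations of each side into $e^{O(L/\ell_*)}$ cells, within which the fields sent across the cut are almost constant. The cells are counted by the Gaussian argument used for the dual Sudakov inequality [12]. On a pair of cells, an exact identity for $\cosh$ gives a factorization-norm bound of the kind used in communication complexity [13].

Part (b) is proved in Appendix B. The hidden nodes align the spins in $n\asymp L/\ell$ blocks of length $\ell$. Two distant blocks can then interact with strength $\ell^2L^{-\alpha}\Phi(M(\ell))$. With Hadamard signs, a strength of order $n^{-1/2}$ gives entropy of order $n$. Equating the two strengths gives Eq. (1).

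### C. Scaling with the level decay

Equation (1) can be rewritten as

$$
L/\ell_*=L^{(4-2\alpha)/3}\,\Phi\big(M(\ell_*)\big)^{2/3}.\tag{2}
$$

The power $2/3$ comes from the same balance as in the optimal mean-field error bound for Ising free energies of Jain, Koehler and Risteski [14]. The factor containing $\Phi$ is the contribution of the levels.

For $1/2<\alpha\le1$, both $\ell_*$ and $M(\ell_*)$ diverge with $L$, and $\Phi(\infty)=\sum_m\lambda(m)$. Any fixed number of levels therefore has capacity of order $L^{(4-2\alpha)/3}$. **The full network exceeds this order if and only if $\sum_m\lambda(m)=\infty$.** For $1<\alpha<2$, the function $M$ is bounded, and the order of the upper bound does not depend on $\lambda$.

For $\lambda(m)\propto m^{-p}$, we split the sum defining $\Phi(t)$ at $m=t^{1/p}$. For large $t$, this gives $\Phi(t)\asymp1$ if $p>1$, $\Phi(t)\asymp\ln t$ if $p=1$, and $\Phi(t)\asymp t^{1/p-1}$ if $1/2<p<1$. Table I follows.

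**Table I.** Order of the largest $S_\nu$, for any $\nu\ge1/2$, under Conditions 1 and 2.

| Orbital | Level decay | Largest entropy |
|---|---|---|
| $0\le\alpha\le1/2$ | any | $L$ |
| $1/2<\alpha\le1$ | summable | $L^{(4-2\alpha)/3}$ |
| $1/2<\alpha<1$ | $m^{-1}$ | $L^{(4-2\alpha)/3}(\ln L)^{2/3}$ |
| $1/2<\alpha<1$ | $m^{-p}$, $1/2<p<1$ | $L^\gamma$ |
| $\alpha=1$ | $m^{-1}$ | $(L\ln\ln L)^{2/3}$ |
| $\alpha=1$ | $m^{-p}$, $1/2<p<1$ | $L^{2/3}(\ln L)^{2(1-p)/(3p)}$ |

The exponent in the fourth row is

$$
\gamma=1-\frac{2\alpha-1}{3+2(1-\alpha)(1/p-1)} .
$$

In this regime the two decay factors do not act separately. The level decay has a threshold at $p=1$, distinct from the convergence threshold $p=1/2$ of Ref. [8]. Below it, $\Phi$ is dominated by levels of order $\ell_*^{(1-\alpha)/p}$, whose weights vanish as $L\to\infty$.

## III. RBMs with translational symmetry

The numerical work in Refs. [1,8] uses translationally symmetric RBMs. In these, $W_{j,(m,c)}$ depends only on $m$ and $j-c$, and the biases do not depend on position. The blocks in Theorem 3(b) violate this symmetry, so one might expect symmetric networks to have a smaller exponent. They do not.

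**Theorem 4** (*attainment with translational symmetry*). Let $1/2<\alpha<1$ and $\lambda(m)=\Lambda m^{-p}$, with $\Lambda>0$ and $p>1/2$. For infinitely many $L$, some real, translationally symmetric RBM satisfies Condition 1 and has $S_\infty\gtrsim L/\ell_*$ for every half ring.

The proof is in Appendix C. The spins form a periodic pattern that tells each hidden node its position, an idea familiar from translation-invariant Hamiltonian complexity [15]. The difficulty for real RBMs is that $\ln\psi$ is convex in the spins, so nodes that enforce the pattern also tend to align different blocks. We arrange that every such node connected to a block lies in the linear regime of $\ln\cosh$, and that the resulting linear fields cancel exactly.

## IV. State manifolds and MPS complexity

Table I classifies four manifolds of Ref. [8] by entanglement, subject to Conditions 1 and 2. The manifolds $S_2^{(5)}$ and $S_2^{(6)}$, whose orbitals do not decay to zero, contain volume-law states. The manifold $S_2^{(3)}$, with $1/r$ orbitals and exponential level decay, has capacity of order $L^{2/3}$. The manifold $S_2^{(4)}$, with $1/r$ orbitals and power-law level decay, splits into the cases $p>1$, $p=1$ and $p<1$.

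**Corollary 5** (*bond dimension*). Let $1/2\le\alpha\le1$. Every normalized state satisfying Conditions 1 and 2 is within squared distance $\varepsilon$ of an MPS whose bond dimension $\chi$ obeys

$$
\ln\chi\lesssim L/\ell_*+\ln(1/\varepsilon).
$$

For the states of Theorems 3(b) and 4, fidelity $1/2$ already requires $\ln\chi\gtrsim L/\ell_*$.

*Proof.* At any cut, the squared Schmidt coefficients beyond the first $\chi$ sum to at most $e^{S_{1/2}}/\chi$. By Lemma 1 of Ref. [16], some MPS of bond dimension $\chi$ has squared error at most twice the sum of these tails over the $L-1$ cuts. Conversely, an MPS has Schmidt rank at most $\chi^2$ across an arc, so its fidelity with the target is at most $\chi^2e^{-S_\infty}$. ∎

## V. Summary

For nonsummable power-law orbitals, Eq. (1) determines the entanglement capacity of LRFD RBMs for every level decay. When $1/2<\alpha\le1$, the deep levels raise its order exactly when their amplitudes are not summable. For power-law level decay and $1/2<\alpha<1$, translational symmetry does not lower the exponent.

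These results concern the most entangled states of each manifold, and particular ground states may be far less entangled. We have not proved a lower bound for $\alpha>1$, or a translationally symmetric one at $\alpha=1$.

## Appendix A: Proof of the upper bound

The case $\alpha=1/2$ is trivial, so let $1/2<\alpha<2$. Discard levels with $\lambda(m)=0$. Write $\lambda_m=\lambda(m)$, $\ell=\ell_*\ge1$, $M=M(\ell)$ and $n=L/\ell$. By Eq. (2),

$$
n^{3/2}=L^{2-\alpha}\Phi(M),\qquad n\gtrsim L^{(4-2\alpha)/3}.
$$

**Step 1: Gaussian estimates.** Let $d_j\ge1$ be the distance from $j$ to the other side of the cut. Each value of $d_j$ occurs at most four times. Choose $\beta$ with

$$
\max(0,2-2\alpha)<\beta<(4-2\alpha)/3,
$$

and put $\omega_j=nL^{-\beta}d_j^{\beta-1}$. Since $0<\beta<1$, we have $\omega_j\ge1/\ell$ and $\sum_j\omega_j\lesssim n$.

For a real vector $g$ and a node $k=(m,c)$, write

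$$
\sum_jW_{j,k}g_j=u_k(g)+v_k(g),
$$

where $u_k$ contains the sites on the same side as $c$. Let $u'_k$ be the part of $u_k$ with $|j-c|>\ell$.

Take the $g_j$ to be independent centered Gaussians of variance $1/\omega_j$. Across the cut we have $|j-c|\ge\max(d_j,d_c)$. Hence

$$
\mathbb E|u'_k|^2\lesssim\lambda_m^2\ell^{2-2\alpha}\lesssim\lambda_m^2M^2,
$$

$$
\mathbb E|v_k|^2\lesssim\lambda_m^2\frac{L^\beta}{n}\sum_{d\ge1}\frac{d^{1-\beta}}{\max(d,d_c)^{2\alpha}}
\lesssim\lambda_m^2e_c^2,\qquad
e_c^2=\frac{L^\beta}{n}d_c^{\,2-2\alpha-\beta}.
$$

By the choice of $\beta$, $\max_ce_c$ is bounded by a negative power of $L$, and $\sum_ce_c\lesssim n^{-1/2}L^{2-\alpha}$.

Set $t_m=\tanh(\lambda_mM)\asymp\min(1,\lambda_mM)$ and $w_k=\lambda_me_c/t_m$. Then

$$
\sum_kw_kt_m^2=\sum_k\frac{\lambda_m^2e_c^2}{w_k}=\Phi(M)\sum_ce_c\lesssim n.\tag{A1}
$$

**Step 2: cells.** Fix a small $\eta>0$ depending on $T$. Let $K_A$ be the set of $g\in\mathbb R^A$, extended by zero on $B$, such that

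$$
\sum_k\frac{|v_k(g)|^2}{w_k}+\sum_{k:\,\lambda_mM\le1}w_k|u'_k(g)|^2\le Cn,
\qquad \sup_k|v_k(g)|\le\eta .
$$

This set is convex and symmetric. By Eq. (A1) and Markov's inequality, the first condition has Gaussian probability at least $3/4$ when $C$ is large. For each fixed $q\ge2$, the second fails with probability $O(L\max_ce_c^q\sum_m\lambda_m^q)$, which tends to zero if $q$ is large. Thus $\mathbb P(K_A)\ge1/2$.

For $x\in\{\pm1\}^A$, the symmetry of $K_A$ gives

$$
\mathbb P(x+K_A)=e^{-\frac12\sum_{j\in A}\omega_j}\,
\mathbb E\Big[\mathbf 1_{K_A}\cosh\sum_{j\in A}\omega_jx_jg_j\Big]\ge e^{-O(n)}.
$$

A maximal family of spin configurations $x^0$ with disjoint translates $x^0+K_A$ therefore has $e^{O(n)}$ members. By maximality, every $x$ lies in some $x^0+2K_A$. Assign each $x$ to one such $x^0$, and do the same on $B$.

Fix a pair of the resulting cells, with centers $\sigma^0=(x^0,y^0)$. For $\sigma=(x,y)$ in this pair, evaluate $u_k$ and $v_k$ at $\sigma-\sigma^0$. Since $|u_k-u'_k|\lesssim\lambda_mM$, Eq. (A1) yields

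$$
|v_k|\le2\eta,\qquad
\sum_k\Big[\frac{|v_k|^2}{w_k}+w_k\min(1,|u_k|^2)\Big]\lesssim n.\tag{A2}
$$

**Step 3: factorization.** With $\theta=\theta_k(\sigma^0)$, we have the identity

$$
\cosh(\theta+u_k+v_k)=\frac{\cosh(\theta+u_k)\cosh(\theta+v_k)}{\cosh\theta}\,(1+\xi_k\zeta_k),
$$

$$
\xi_k=\tanh(\theta+u_k)-\tanh\theta,\qquad
\zeta_k=\frac{\tanh v_k}{1+\tanh\theta\tanh v_k}.
$$

Both $\theta+u_k$ and $\theta+v_k$ are values of $\theta_k$ at spin configurations. For small $\eta$, Condition 2 therefore gives

$$
|\xi_k|\lesssim\min(1,|u_k|),\qquad|\zeta_k|\lesssim|v_k|,\qquad|\xi_k\zeta_k|\le1/2 .
$$

On the pair of cells we thus have $\psi(x,y)=f(x)g(y)\Pi(x,y)$ for some functions $f,g$, where $\Pi=\prod_k(1+\xi_k\zeta_k)$. By Eq. (A2) and the Cauchy–Schwarz inequality, $|\Pi|\ge e^{-O(n)}$.

Each factor of $\Pi$ is the bilinear pairing of $(1,\sqrt{w_k}\,\xi_k)$ with $(1,\zeta_k/\sqrt{w_k})$. One of these vectors depends only on $x$ and the other only on $y$. Taking tensor products expresses $\Pi$ as the pairing of a vector depending on $x$ with a vector depending on $y$. By Eq. (A2), both have norm at most $e^{O(n)}$.

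The restriction of $\psi$ to the pair of cells therefore has trace norm at most

$$
e^{O(n)}\|f\|_2\|g\|_2\le e^{O(n)}\|\psi\|_2,
$$

where the last step uses the lower bound on $|\Pi|$. Summing over the $e^{O(n)}$ pairs gives $S_{1/2}\lesssim n$. ∎

## Appendix B: Proof of the lower bound

Write $\phi=\ln\cosh$. The following lemma is used in both constructions.

**Lemma 6** (*coupled blocks*). Divide the spins into blocks, each contained in $A$ or $B$, with at most $n$ blocks on either side. Let block $i$ carry a probability distribution $q_i$ and a function $s_i\in\{\pm1\}$. Assume that flipping all its spins preserves $q_i$ and reverses $s_i$.

Let $q=\prod_iq_i$ and $\psi=\sqrt q\,e^R$, with $R$ real and $|R|\le n$. Suppose that a real matrix $J$ has $\|J\|_\infty\le1/5$, and that $|R-s_A^TJs_B|\le\Delta$ outside an event of $q$-probability at most $e^{-6n}$. Then

$$
\frac{\|\psi\|_\infty}{\|\psi\|_2}\le2\exp\Big(2\Delta-\tfrac14\|J\|_2^2\Big)+e^{-n}.
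$$

*Proof.* Put $\psi_0=\sqrt q\,e^{s_A^TJs_B}$. Under $q$ the signs are independent and uniform. Let $r_i\le1/25$ be the squared norm of row $i$ of $J$. Jensen's inequality and $\phi(x)\ge x^2/2-x^4/12$ give

$$
\|\psi_0\|_2^2=\mathbb E\,e^{\sum_i\phi(2(Js_B)_i)}\ge e^{\sum_i(2r_i-4r_i^2)}\ge e^{1.84\|J\|_2^2}.
$$

Let $s'$ be an independent copy of $s$, and let $g$ be a standard Gaussian vector. We use $\cosh x\le e^{x^2/2}$ twice, together with $e^{|v|^2}=\mathbb E\,e^{\sqrt2g\cdot v}$:

$$
\begin{aligned}
\|\psi_0\|_4^4&=\mathbb E\,e^{(s_A+s'_A)^TJ(s_B+s'_B)}
\le\mathbb E\,e^{|J(s_B+s'_B)|^2}\\
&\le\mathbb E\,e^{2|J^Tg|^2}=\det(1-4JJ^T)^{-1/2}\le e^{2.4\|J\|_2^2}.
\end{aligned}
$$

Hence $\|\psi_0\|_\infty/\|\psi_0\|_2\le e^{-\|J\|_2^2/4}$.

On the exceptional event, both $\psi$ and $\psi_0$ have 2-norm at most $e^{-2n}$. It follows that $\|\psi\|_2\ge\frac12e^{-\Delta}\|\psi_0\|_2$. We also have $\|\psi\|_2\ge e^{-n}$. The operator norm of a nonnegative matrix is monotone in its entries, so $\|\psi\|_\infty\le e^\Delta\|\psi_0\|_\infty+e^{-2n}$. Dividing proves the lemma. ∎

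**Construction for Theorem 3(b).** Let $K$ be a large constant, and choose $\ell=2^t\in[K\ell_*,2K\ell_*)$. Let $n$ be the largest power of two with $n\ell\le\lfloor L/2\rfloor$. Place $n$ disjoint intervals of length $\ell$ on each side. These are the blocks. The remaining spins are left uncoupled, and all biases are zero.

For a site $c$ in a block $I$, define

$$
f_c=\sum_{j\in I}\mu(|j-c|)\sigma_j .
$$

Let $\bar f_c\asymp M(\ell)$ be its maximum. Put

$$
\bar X=\sum_{c\in I}\Phi(\bar f_c)\asymp\ell\,\Phi(M(\ell)),\qquad\epsilon=1/(5\bar X).
$$

Let $H$ be an orthogonal $n\times n$ Hadamard matrix, with entries $\pm n^{-1/2}$. Let $Y$ be the vector of mean spins of the blocks of $B$. Set

$$
\theta_{m,c}=
\begin{cases}
\lambda(m)\,[f_c+\epsilon(HY)_i],&c\text{ in block }i\text{ of }A,\\
\lambda(m)f_c,&c\text{ in a block of }B.
\end{cases}
$$

By Eq. (1), each weight across the cut has modulus

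$$
\frac{\lambda(m)\epsilon}{\ell\sqrt n}\lesssim\frac{\lambda(m)}{\ell^{3/2}\Phi(M(\ell))\sqrt L}\le K^{-3/2}\lambda(m)L^{-\alpha}.\tag{B1}
$$

Condition 1 therefore holds for large $K$.

Define $q_i\propto\exp[2\sum_{c\in I}\sum_m\phi(\lambda(m)f_c)]$ for each block. For the blocks of $A$, define also $X_i=\bar X^{-1}\sum_{c\in I}\Phi(f_c)\in[-1,1]$. Since $|\phi''|\le1$ and $|HY|^2\le n$, Taylor's theorem gives $\psi\propto\sqrt q\,e^R$ with

$$
R=\tfrac15X^THY+O(n/\ell).\tag{B2}
$$

**Alignment of the blocks.** Let $s$ be the majority sign of a block, with ties decided by its first spin. Let $N$ be the number of spins opposite to $s$. Concavity gives

$$
\Phi(\bar f_c)-\Phi(sf_c)\le2\Phi(\bar f_c)\,\frac{\bar f_c-sf_c}{\bar f_c}.
$$

Also $\sum_c(\bar f_c-sf_c)\lesssim NM(\ell)$. Thus $X_i$ and $Y_i$ differ from the signs of their blocks by $O(N/\ell)$.

To bound $N$, we compare with a dyadic interaction, following Dyson [17]. Divide the block into dyadic intervals of length $2^r$, and let $N_r$ be the sum of their minority counts. Then $N_r$ is nondecreasing in $r$, and $N_t=N$. Because $\alpha\le1$,

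$$
\mu(|j-c|)\ge\frac12\sum_{r=0}^t2^{-r}\,\mathbf 1[\,j,c\text{ share a dyadic interval of length }2^r\,].
$$

The difference $\bar f_c-|f_c|$ is twice the smaller of the total weights of the plus and minus spins. With $h=\lfloor t/2\rfloor$, it follows that

$$
\sum_c(\bar f_c-|f_c|)\ge\sum_rN_r\ge N+\tfrac t2N_h .
$$

Compare $q_i$ with its value at the all-plus configuration, keeping only level $1$. The convexity of $\phi$ and $\bar f_c\ge1$ give $q_i\le\exp[-c_1\sum_c(\bar f_c-|f_c|)]$, with $c_1=2\phi(\lambda(1))>0$. Therefore

$$
\mathbb E_{q_i}e^{c_1N}\le\sum_\sigma e^{-c_1tN_h/2}\le2^{\ell/2^h}\big(1+e^{-c_1t/2}\big)^\ell=e^{o(\ell)}
\qquad(\ell\to\infty).
$$

Fix a small $\delta>0$ and then take $K$ large. By Markov's inequality, the total minority count of all blocks is at most $\delta n\ell$, outside an event of probability at most $e^{-6n}$. Equation (B2) then gives

$$
|R-\tfrac15s_A^THs_B|\lesssim n(\sqrt\delta+1/\ell).
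$$

Lemma 6 applies with $J=H/5$ and $\|J\|_2^2=n/25$. It yields $S_\infty\gtrsim n\asymp L/\ell_*$. ∎

## Appendix C: Proof of the lower bound with translational symmetry

**Step 1: the network.** We fix a large constant $U$, a small negative power of two $\delta$, and then a large constant $K$. For a large power of two $n$, let $\ell$ be the least positive even integer with $\ell\ge K\ell_*(100\ell n)$, and put $L=100\ell n$. Such an $\ell$ exists because $\ell_*(L)\lesssim L^{1/3}$. By minimality, $K\ell_*\le\ell\le K\ell_*+2$. Both $\ell$ and $n$ grow at least as positive powers of $L$.

Give site $j$ the phase $x_j=j/\ell$ modulo $100$, and let $|x|$ denote distance from $0$ on this circle. For each center $c$, define four linear forms in the spins:

$$
\begin{aligned}
Z_c&=\frac1L\sum_j\big(\mathbf 1_{|x_j-x_c|\le15}-\mathbf 1_{|x_j-x_c-50|\le15}\big)\sigma_j,\\
D_c&=\frac1L\sum_j(-1)^{j-c}\sigma_j,\\
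G_c&=\frac2L\sum_{j-c\text{ odd}}\sigma_j+\frac14\,[V_c(23)-V_c(-23)],\\
Y_c&=\frac{\sigma_{c-\ell}+\sigma_{c-\ell+2}+\dots+\sigma_{c+\ell}}{\ell+1}.
\end{aligned}
$$

Here $V_c(y)$ is the mean of the spins with $j-c$ odd and $|x_j-x_c-y|\le1$. The forms $Z$ and $D$ create the periodic pattern. The form $G$ uses that pattern to switch nodes on or off, and $Y$ aligns the blocks.

Put $N=\delta n$. The Rudin–Shapiro signs $r_1,\dots,r_N$ satisfy $|\sum_dr_de^{id\vartheta}|\le\sqrt{2N}$ for all real $\vartheta$ [18]. Let $H$ be the $n\times n$ circulant matrix whose nonzero entries are $H_{i,\,i+n/2+d}=r_d/\sqrt{2N}$. Then $\|H\|_\infty\le1$. The form that couples the blocks is

$$
F_c=\sum_{d\in\mathbb Z_n}H_{0,d}\,Y_{c+100\ell d},\qquad\text{so that}\qquad\sum_cF_c^2\le L .
$$

Let $m_0$ be the largest integer with $\lambda(4m_0)\ell^{1-\alpha}\ge U$. Define

$$
\Sigma=\sum_{m\le m_0}\lambda(4m),\qquad
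\epsilon=\frac1{20\ell\Sigma},\qquad
\rho=\frac{30\ell+1}{50\ell},\qquad
\Omega=n^{1-\alpha}.
$$

The estimates of Sec. II C give $\Sigma\asymp\Phi(M(\ell))$. Set $\Gamma=L^{2\kappa}$ and $\eta=L^{-6\kappa}$, with $\kappa>0$ so small that $\eta\ge1/\ell$ and $\eta\Omega/\Gamma\to\infty$.

For each $m\le m_0$, the four nodes with center $c$ at levels $4m-3,\dots,4m$ have arguments

$$
\Omega Z_c,\qquad\tfrac12\rho\Omega D_c,\qquad
\Gamma G_c\pm\big[UY_c+\epsilon\lambda(4m)F_c\big].
$$

All higher levels vanish. The visible bias is $a=m_0(\rho\Omega/2-2\Gamma)$ at every site. This network is real and translationally symmetric.

We check Condition 1, noting that $G_c$, $Y_c$ and $F_c$ have disjoint supports.

- The weights from $Y_c$ equal $U/(\ell+1)\le\lambda(4m)\mu(\ell)$.
- The weights from $Z_c$, $D_c$ and $G_c$ have modulus at most $\Omega/L\le\lambda(4m)L^{-\alpha}$.
- The weights from $F_c$ obey the estimate (B1), with a constant depending on $U$ and $\delta$. They are admissible for large $K$.

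**Step 2: the periodic pattern.** Since $\phi(x)=|x|+O(1)$ and $\sum_c|F_c|\le L$,

$$
\ln\psi=m_0\rho\Omega\,E(\sigma)+O(m_0\Gamma L),\qquad
E(\sigma)=\max_{\tau,\mathcal P}\sum_j\sigma_j\big(h_j+\mathbf 1_{j\in\mathcal P}\big).
$$

Here $\mathcal P$ is one of the two parity classes of sites, and $\tau$ ranges over sign sequences with $\tau_{c+50\ell}=-\tau_c$. The number $h_j$ is the mean of $\tau_c$ over $|c-j|\le15\ell$. We have used $Z_{c+50\ell}=-Z_c$ and $\sum_c\tau_cZ_c=\rho\sum_jh_j\sigma_j$.

Configurations with $E<\max E-\eta L$ have $\psi\le e^{-2L}\max\psi$. Their combined 2-norm is at most $e^{-L}\|\psi\|_2$.

Consider any other configuration, with its maximizing $\tau$ and $\mathcal P$. We have $h_{j+50\ell}=-h_j$ and $|h_{j+1}-h_j|\le1/(15\ell)$. So $|h_{j_0}|\le1/\ell$ at some site $j_0$, and

$$
|h_j|\le\bar h_j+1/\ell,\qquad
\bar h_j=\min\{1,\operatorname{dist}(x_j-x_{j_0},50\mathbb Z)/15\}.
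$$

Since $h$ sums to zero over $\mathcal P$,

$$
\frac L2+\sum_{j\notin\mathcal P}\bar h_j-E
=\sum_{j\notin\mathcal P}(\bar h_j-|h_j|)
+\sum_{j\notin\mathcal P}(|h_j|-\sigma_jh_j)
+\sum_{j\in\mathcal P}(1+h_j)(1-\sigma_j).
$$

Taking $\tau$ to be a square wave shows that $\max E\ge L/2+\sum_{j\notin\mathcal P}\bar h_j-O(L/\ell)$. Each of the three sums on the right is therefore $O(\eta L)$.

The first summand is periodic, is at least $-1/\ell$, and changes by $O(1/\ell)$ per site. It is thus $O(\sqrt\eta)$ everywhere. Consequently $h$ changes sign only within phase distance $O(\sqrt\eta)$ of the zeros of $\bar h$.

Choose $t\in\mathcal P$ within one site of the middle of a negative half period. Up to $O(\sqrt\eta)$, the value $h_j$ equals $(|x_j-x_t|-25)/15$ clipped to $[-1,1]$. The second and third sums now force the pattern

$$
\sigma_j=
\begin{cases}
-1,&j-t\text{ odd},\ |x_j-x_t|<25,\\
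+1,&j-t\text{ odd},\ |x_j-x_t|\ge25,\\
+1,&j-t\text{ even},\ |x_j-x_t|>10,
\end{cases}\tag{C1}
$$

with at most $C\sqrt\eta L$ violations. Indeed, apart from $O(\sqrt\eta L)$ sites, each violation adds at least $\sqrt\eta$ to one of those sums. Let $\mathcal G_t$ be the event that (C1) has at most this many violations.

**Step 3: decoupling of the blocks.** By symmetry take $t=0$. The even sites with $|x_j|\le5$ form $n$ blocks, one per period. The event $\mathcal G_0$ does not involve their spins. Fix all other spins consistently with $\mathcal G_0$.

Put $\varphi_c(u)=\phi(\Gamma G_c+u)+\phi(\Gamma G_c-u)$. By Taylor's theorem and $\sum_cF_c^2\le L$, the last two families of nodes contribute

$$
m_0\sum_c\varphi_c(UY_c)+\frac1{20\ell}\sum_c\varphi'_c(UY_c)F_c+O(n/\ell)\tag{C2}
$$

to $\ln\psi$. For arguments of modulus $\gtrsim L^\kappa$, we may replace $\phi(x)$ by $|x|-\ln2$ and $\phi'(x)$ by $\operatorname{sgn}x$. The total error is $o(1)$, because the number of nonzero nodes is polynomial in $L$.

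Let $Q$ be the sum of all block spins. The following consequences of (C1) hold for *every* configuration of the blocks.

1. The form $Z_c$ involves block spins only if $|x_c|\le20$ or $|x_c-50|\le20$. In the first case, the odd sites contribute at most $-0.1+o(1)$ and the even sites at most $o(1)$. In the second case the signs are reversed. Up to a constant, these nodes contribute $-m_0\rho\Omega Q$.
2. The mean even spin is at least $0.6-o(1)$, and the mean odd spin is $O(\sqrt\eta)$. The $D_c$ nodes therefore contribute $m_0\rho\Omega Q/2$.
3. For odd $c$, we have $G_c\ge0.1-o(1)$. The $V_c$ terms cancel in the sum over odd $c$, so these centers contribute $2m_0\Gamma Q$ to (C2).
4. For even $c$, the form $G_c$ is independent of the block spins, and $Y_c,F_c$ involve them only if $|x_c|\le6$. In that range,
$$|G_c|=\tfrac14\min\{2,(|x_c|-1)_+\}+O(\sqrt\eta).$$
Centers with $1+L^{-\kappa}<|x_c|\le6$ thus contribute a constant. For $|x_c|\le1$, we have $\Gamma G_c=o(1)$.

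The three multiples of $Q$ cancel the visible-bias term $aQ$ exactly.

Call an even center *active* if $|x_c|\le1+L^{-\kappa}$. For an active center, $Y_c$ depends on a single block. Let $q_i\propto\exp[2m_0\sum_c\varphi_c(UY_c)]$, summed over the active centers of block $i$. This distribution is flip symmetric because $\varphi_c$ is even. The conditional state is proportional to $\sqrt q\,e^R$, with

$$
R=\frac1{10\ell}\sum_{c\text{ active}}X_cF_c+o(n),\qquad
X_c=\tfrac12\varphi'_c(UY_c)\in[-1,1].\tag{C3}
$$

There are $\ell(1+o(1))$ active phases. Each contributes a bilinear form $X^THY$ of modulus at most $n$ to the sum. In particular, $|R|\le n$.

At most two blocks meet both sides of the chosen half-ring cut. We fix their spins as well. They affect the averages below by $O(1/n)$.

**Step 4: alignment and entropy.** For every active center, $\varphi_c(U)-\varphi_c(UY_c)\ge0$. If $|x_c|\le1$, this difference is at least $2U(1-|Y_c|)-2$. Compare $q_i$ with its all-plus value and sum over the $2^{5\ell+1}$ configurations of the block. This gives

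$$
\mathbb E_{q_i}\exp\Big[2U\sum_c(1-|Y_c|)\Big]\le e^{C\ell},
$$

where the sum is over the block's active centers with $|x_c|\le1$, and $C$ is an absolute constant. Outside an event of probability at most $e^{-6n}$, the average of $1-|Y_c|$ over all such centers is thus $O(1/U)$.

Set $s_i=\operatorname{sgn}Y_{100\ell i}$, which is well defined because $\ell+1$ is odd. Since $|Y_{c+2}-Y_c|\le2/(\ell+1)$, a block in which $Y_c$ changes sign has its average of $1-|Y_c|$ bounded below by an absolute constant. The overall average of $|Y_c-s_i|$ is therefore also $O(1/U)$.

For $|x_c|\le1$ we have $X_c=\tanh(UY_c)+o(1)$, and so

$$
|X_c-s_i|\le2|Y_c-s_i|+2e^{-2U}+o(1).
$$

Equation (C3) and the Cauchy–Schwarz inequality now give

$$
R=\tfrac1{10}s^THs+O(nU^{-1/2})+o(n).
$$

Delete the rows and columns of $H$ belonging to blocks within $N+2$ periods of either cut point. There are $O(\delta n)$ such blocks, so $s^THs$ changes by $O(n\sqrt\delta)$. Every remaining entry joins $A$ to $B$.

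Let $J$ be the remaining $A$–$B$ part of $(H+H^T)/10$. Then $\|J\|_\infty\le1/5$. The matrices $H$ and $H^T$ have disjoint supports, so each row of $H+H^T$ has norm one. For small $\delta$, it follows that

$$
\|J\|_2^2\ge\frac{n/2-O(\delta n)}{100}\ge\frac n{400}.
$$

Lemma 6 applies with $\Delta\le Cn(U^{-1/2}+\sqrt\delta)+o(n)$, where $C$ is absolute. Choose $U$ large and $\delta$ small. For each assignment $z$ of the fixed spins, the conditional matrix $\psi_z$ then satisfies $\|\psi_z\|_\infty\le e^{-c_2n}\|\psi_z\|_2$, with a constant $c_2>0$.

The matrices $\psi_z$ are the nonzero submatrices in a block decomposition of $\psi\mathbf 1_{\mathcal G_t}$. Hence

$$
\|\psi\mathbf 1_{\mathcal G_t}\|_\infty^2\le\sum_z\|\psi_z\|_\infty^2\le e^{-2c_2n}\|\psi\|_2^2 .
$$

Finally, we use the positivity of $\psi$ to sum over the $L$ choices of $t$, and add the configurations excluded in Step 2:

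$$
\|\psi\|_\infty\le\big(Le^{-c_2n}+e^{-L}\big)\|\psi\|_2 .
$$

Thus $S_\infty\gtrsim n\asymp L/\ell_*$. ∎
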